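# Minimax Regret for Posterior Sampling with Linear Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior sampling for reinforcement learning is known to attain the minimax regret rate under arbitrary priors in episodic tabular and linear mixture problems, whose models have finitely many parameters. We give an analysis in which only the value functions need to be finite-dimensional. Under linear Bellman completeness, with $d$ features and returns in $[0,1]$, the Bayesian regret over $K$ episodes of length $H$ is $\tilde O(d\sqrt{HK}+d^3H^2)$ for every prior. In average-reward linear MDPs with bias span of order $\tau$, the regret over $N$ steps is $\tilde O(d\sqrt{\tau N}+d^3\tau)$. Both leading terms match known lower bounds, and an optimistic agent obeys the same bounds in the worst case. To our knowledge, neither rate had been attained by any algorithm.

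## 1 Introduction

Posterior sampling [1, 2] explores a Markov decision process (MDP) by repeatedly drawing a model from the posterior and following its optimal policy. Goo and Hong [3] recently proved that it attains the minimax rate, to leading order and under arbitrary priors, in episodic tabular and linear mixture MDPs. In both classes the transition model has finitely many parameters.

This is no longer so when it is the value function that is linear. The transition kernel of a linear MDP [4] consists of $d$ unknown measures on a state space of any size. Linear Bellman completeness [5] asks even less: Bellman backups of linear action-value functions must be linear. For episodic linear MDPs with returns scaled to $[0,1]$, the information-theoretic analysis of Hao and Lattimore [6] gives Bayesian regret $\tilde O(dH\sqrt K)$ when the prior is independent across stages. The lower bound is $\Omega(d\sqrt{HK})$ [7].

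Beyond episodic linear MDPs, the minimax rate itself has remained unsettled, as far as we know. The algorithms that attain $\tilde O(d\sqrt{HK})$ [8, 9] estimate variances by regressing squared values on the features, a step that Bellman completeness does not justify. Under completeness alone, the best bound we know is $\tilde O(dH\sqrt K)$ [5]. For average-reward linear MDPs, upper bounds of $\tilde O(\tau\sqrt{d^3N})$ [10, 11] stand against a lower bound of $\Omega(d\sqrt{\tau N})$ [12].

We close both gaps to leading order, and show that posterior sampling attains the resulting rates under every prior. The analysis replaces each sampled model by its optimal value function and never estimates a variance. It also gives the optimal leading term $\tilde O(\sqrt{\tau SAN})$ for posterior sampling in average-reward MDPs with $S$ states and $A$ actions, improving the bound $\tilde O(\tau S\sqrt{AN})$ of [13].

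Several ingredients come from earlier work. The transfer of confidence statements from the true model to a posterior sample is due to Russo and Van Roy [14]. Dong and Van Roy [15] analyzed exact Thompson sampling by quantizing only the part of the model that matters for decisions. Our tests are related to the variance-aware confidence sets of [16]. Our weights are a form of online $\ell_1$ Lewis weights [17], and similar weights appear in [18, 19]. The main additional step is to control the variance of a sampled value function on data collected by other samples, without optimism or monotonicity.

## 2 Problem Formulation

An agent interacts with an unknown MDP $M^*$ for $K$ episodes of $H$ steps. The steps are numbered $t=1,\dots,T$, where $T=KH\ge2$. At a step $t$ in position $h$ of its episode, the agent observes a state $s_t$ and selects an action $a_t$. A reward and a next state $(r_t,s'_t)$ are then drawn from a kernel $M^*_h(\cdot\mid s_t,a_t)$. The state space is arbitrary, and the action set is finite but of any size. The model $M^*$ is drawn from a prior, which may be a point mass. All selections below are taken to be measurable.

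Let $\mathcal L$ be a known $d$-dimensional space of bounded functions of $(s,a)$. A *hypothesis* $\theta$ consists of functions $Q^\theta_1,\dots,Q^\theta_{H+1}\in\mathcal L$ with values in $[0,1]$, together with a gain $g^\theta$. We write $V_h^\theta(s)=\max_aQ_h^\theta(s,a)$. We treat the following two regimes together.

| | Episodic | Continuing |
|---|---|---|
| First state of an episode | a fixed state $s_\circ$ | where the previous episode ended |
| Kernels | may depend on $h$ | do not depend on $h$ |
| Rewards | nonnegative, with sum at most $1$ per episode | in $[0,1/\tau]$, where $\tau\ge1$ |
| Hypotheses | $Q^\theta_{H+1}=0$ and $g^\theta=0$ | $Q_1^\theta=\dots=Q^\theta_{H+1}$ and $g^\theta\in[0,1/\tau]$ |
| Predicted return $J(\theta)$ | $V_1^\theta(s_\circ)$ | $Hg^\theta$ |
| *Stage* of a step | its position $h$ | the same for all steps |
| Number of stages $m$ | $H$ | $1$ |
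| Constants $(\bar J,\beta)$ | $(1,0)$ | $(H/\tau,1)$ |

Let $\Theta$ be the set of hypotheses. The Bellman error of $\theta$ in a model $M$ is

$$\mathcal E^M_h(\theta)(s,a)=Q_h^\theta(s,a)+g^\theta-\mathbb E_{(r,s')\sim M_h(\cdot\mid s,a)}\big[r+V^\theta_{h+1}(s')\big].$$

**Assumption 1.** For almost every $M$ under the prior:

- (a) some $\theta(M)\in\Theta$ has zero Bellman error for all $h\le H$;
- (b) $\mathcal E_h^M(\theta)\in\mathcal L$ for all $\theta\in\Theta$ and $h\le H$.

We make this assumption throughout. Write $\theta^*=\theta(M^*)$, and mark quantities evaluated at $\theta^*$ with a star. With $G_k$ the total reward of episode $k$, define

$$\mathrm{Regret}=\mathbb E\sum_{k=1}^K(J^*-G_k).$$

By John's theorem for symmetric convex bodies, $\mathcal L$ has a basis $\phi=(\phi^1,\dots,\phi^d)$ such that

$$\|\phi(s,a)\|\le1\quad\text{and}\quad\|w\|\le\sqrt d\,\sup_{s,a}|\phi(s,a)^\top w|\quad\text{for all }w\in\mathbb R^d.$$

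Hence the coefficient vectors of all value functions and Bellman errors have norm at most $B=2\sqrt d$. In a tabular problem we use the coordinate features, which have these properties, and set $q=1$. Otherwise we set $q=d$.

The symbol $\lesssim$ hides absolute constants. We write $\iota=C_0\log(dT)$ for a sufficiently large absolute constant $C_0$.

## 3 Posterior Sampling and Bellman Residuals

A *greedy agent* selects $\theta_k\in\Theta$ before episode $k$, using its history and independent randomness. It then maximizes $Q_h^{\theta_k}(s_t,\cdot)$ at each step of the episode. The history includes the earlier hypotheses. We write $J_k=J(\theta_k)$.

Posterior sampling is the greedy agent that draws $M_k$ from the posterior and sets $\theta_k=\theta(M_k)$. Under this rule, $\theta_k$ and $\theta^*$ have the same law given the history before episode $k$.

For a step $t$ in position $h$, let $\phi_t=\phi(s_t,a_t)$. Define the residual, the error and the gap of a hypothesis by

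$$\begin{aligned}
\ell_t(\theta)&=Q^\theta_h(s_t,a_t)+g^\theta-r_t-V^\theta_{h+1}(s'_t),\\
e_t(\theta)&=\mathcal E_h^{M^*}(\theta)(s_t,a_t),\\
\gamma_t(\theta)&=V_h^\theta(s_t)-Q_h^\theta(s_t,a_t).
\end{aligned}$$

Let $\mathbb E_t$ denote expectation given $M^*$ and everything up to and including $(s_t,a_t)$. Then $\mathbb E_t\ell_t(\theta)=e_t(\theta)$ and $e_t^*=0$. Also $|\ell_t|,|e_t|\le2$ and $\gamma_t\ge0$. Telescoping over episode $k$ gives, for every $\theta$,

$$\Big|\sum_{t\in k}\big(\ell_t(\theta)+\gamma_t(\theta)\big)-\big(J(\theta)-G_k\big)\Big|\le\beta.\tag{1}$$

Our bound is stated in terms of the total squared noise of the true value function,

$$W=\sum_{t=1}^T(\ell_t^*)^2 .$$

A standard total-variance argument, as used in [20], shows that $W$ is much smaller than $T$ on average.

**Proposition 1.** *For every agent, $\mathbb EW\le3K\,\mathbb EJ^*+4\beta K$.*

The difficulty is that the error of $\theta_k$ depends on the noise of $V^{\theta_k}$ on past data, which $W$ does not measure. The next section relates the two.

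## 4 A Value-Based Analysis of Posterior Sampling

The argument has three parts.

1. We write the current Bellman error as a weighted sum of past errors, with weights under which each past observation has bounded total influence.
2. We introduce tests that the true hypothesis passes. They involve a model only through its value function, and a posterior sample passes them too.
3. We show that a sample that passes the tests has nearly the same residuals as $\theta^*$ on past episodes with a comparable predicted return.

**Weights.** The *level* of episode $k$ is $L_k=\lfloor KJ_k\rfloor\in\{0,\dots,T\}$. Fix an interval $I$ of levels and a stage $j$. Let $\mathcal T_k(I,j)$ be the set of steps of stage $j$ in episodes before $k$ whose level lies in $I$. Define recursively

$$\Lambda_k=B^{-2}\mathrm{Id}+\sum_{i\in\mathcal T_k(I,j)}\rho_ix_ix_i^\top,\qquad\rho_t=\|\phi_t\|_{\Lambda_k^{-1}},\qquad x_t=\phi_t/\rho_t,$$

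where $t$ is a step of stage $j$ in an episode $k$ with $L_k\in I$. We set $x_t=0$ if $\phi_t=0$, and we suppress the dependence on $(I,j)$. For $i\in\mathcal T_k(I,j)$, let

$$c_{it}=x_i^\top\Lambda_k^{-1}x_t.$$

Call $t$ *regular* for $I$ if, for each stage, the weights $\rho_i$ of the steps $i\le t$ of that stage in the current episode sum to at most one. The regular steps form an initial segment of the episode.

**Proposition 2.** *For each $(I,j)$, the following hold surely.*

- *(i) $\rho_t\le B$, $\|x_t\|\le T$, $\|\Lambda_k^{-1}x_t\|\le B$ and $|c_{it}|\le1$.*
- *(ii) $\sum_{t\text{ regular}}\rho_t\lesssim d\iota$, and the weights of stage $j$ sum to more than one in $O(d\iota)$ episodes.*
- *(iii) For each $i$, $\sum_t\rho_tc_{it}^2\le2$, where $t$ ranges over the regular steps of later episodes.*
- *(iv) If $\|\Delta\|\le B$, then $|\phi_t^\top\Delta|\le\rho_t\big(1+\big|\sum_{i\in\mathcal T_k(I,j)}c_{it}\phi_i^\top\Delta\big|\big)$.*

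**Tests.** Let $\omega(x)=x-x^2$. Let $z_i(u)$ be $u^\top x_i$ clipped to $[-1,1]$, and let $\|u\|_0$ be the number of nonzero coordinates of $u$. We say that $\theta$ is *consistent at $k$* if

$$\sum_{i\in\mathcal T_k(I,j)}\omega\big(\lambda z_i(u)\ell_i(\theta)\big)\le\|u\|_0\,\iota\tag{2}$$

for all $(I,j)$, all $\lambda\in[0,1/4]$ and all $\|u\|\le B^2T$. This property depends only on $\theta$ and the history before episode $k$.

**Proposition 3.** *For every greedy agent, with probability at least $1-T^{-2}$, the hypothesis $\theta^*$ is consistent at every $k$.*

**Bands.** Let $L^*=\lfloor KJ^*\rfloor$. Partition the levels into the $O(\iota)$ intervals

$$\{L\le L^*+1\}\qquad\text{and}\qquad\{2^b\le L-L^*<2^{b+1}\},\quad b=1,2,\dots$$

Let $I_k$ be the interval that contains $L_k$. We analyze episode $k$ using only the episodes in this band. In this way, a rare sample that predicts a very large return is compared only with samples that did the same. Define

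$$Z=\sum_{k=1}^K(J_k-J^*)_++\sum_{t=1}^T\gamma_t^*,\qquad X=Z+\beta K+md\iota+\sqrt{md\iota W}.$$

**Proposition 4.** *For every greedy agent, the following holds with probability at least $1-T^{-2}$. Whenever $\theta_k$ and $\theta^*$ are both consistent at $k$, every stage $j$ and every $\|u\|\le B^2T$ satisfy*

$$\Big|\sum_iz_i(u)e_i(\theta_k)\Big|\lesssim\sqrt{\|u\|_0\,\iota\sum_iz_i(u)^2(\ell_i^*)^2}+\sqrt{d\iota X},$$

*where both sums range over $\mathcal T_k(I_k,j)$.*

The first term contains only the noise of the true value function. The second does not depend on $k$ and is controlled by the regret itself. This leads to our general bound.

**Theorem 1.** *Consider a greedy agent such that*

- *(A) each $\theta_k$ is consistent at $k$ with probability at least $1-T^{-2}$;*
- *(B) $\sum_k\mathbb E[J^*-J_k]\le1$.*

*Then*

$$\mathrm{Regret}\lesssim\sqrt{qmd\,\iota^3\,\mathbb EW}+m^2d^3\iota^5+md\,\iota^2\bar J+\beta K.$$

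**Proof.** For the steps of episode $k$, take weights and regularity with respect to $I_k$. Since $\mathbb E_t$ conditions on $M^*$ and $\theta_k$, the regularity of step $t$ is determined before its outcome is drawn.

In episode $k$ we have $\gamma_t(\theta_k)=0$. The irregular steps form a final segment, so their residuals $\ell_t(\theta_k)$ telescope to at most $1+\bar J$. Let $\chi_k$ indicate that the episode has an irregular step. Subtracting (1) for $\theta^*$ from (1) for $\theta_k$ gives

$$J_k-J^*+\sum_{t\in k}\gamma^*_t\le\sum_{t\in k\text{ regular}}\ell_t(\theta_k)-\sum_{t\in k}\ell_t^*+(1+\bar J)\chi_k+2\beta .$$

Multiply by $1+\mathbf 1\{J_k>J^*\}$, which is determined at the start of the episode given $M^*$. Then take expectations and sum over $k$. Proposition 2(ii), summed over bands and stages, gives

$$\sum_k\chi_k\lesssim md\iota^2\qquad\text{and}\qquad\sum_{t\text{ regular}}\rho_t\lesssim md\iota^2.$$

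Writing $e_t=e_t(\theta_k)$ for $t\in k$ and using (B), we obtain

$$\mathbb EZ\lesssim\mathbb E\sum_{t\text{ regular}}|e_t|+md\iota^2(1+\bar J)+\beta K.\tag{3}$$

Consider the event on which Propositions 3 and 4 apply and every $\theta_k$ is consistent at $k$. Its complement has probability at most $(K+2)T^{-2}$, and so contributes $O(1)$ to (3).

On this event, fix a regular step $t$ of episode $k$ and take $u=\Lambda_k^{-1}x_t$. Proposition 2(i) gives $z_i(u)=c_{it}$. Moreover $\|u\|_0\le q$, because $\Lambda_k$ is diagonal in the tabular case. By Assumption 1(b), Proposition 2(iv) applies to the Bellman error of $\theta_k$. Therefore

$$\begin{aligned}
\sum_{t\text{ regular}}|e_t|
&\overset{(a)}{\lesssim}\sum_{t\text{ regular}}\rho_t\Big(\sqrt{q\iota\sum_ic_{it}^2(\ell_i^*)^2}+\sqrt{d\iota X}\Big)\\
&\overset{(b)}{\lesssim}\sqrt{q\iota\cdot md\iota^2\sum_i(\ell^*_i)^2\sum_t\rho_tc_{it}^2}+md\iota^2\sqrt{d\iota X}\\
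&\overset{(c)}{\lesssim}\sqrt{qmd\iota^3W}+md\iota^2\sqrt{d\iota X}.
\end{aligned}$$

Here (a) uses Proposition 4 and (b) is the Cauchy–Schwarz inequality. Step (c) uses Proposition 2(iii) and the fact that each step belongs to one band and one stage.

Substitute this into (3) and apply Jensen's inequality. For any constant $C$,

$$C\,md\iota^2\sqrt{d\iota\,\mathbb EX}\le\tfrac12\mathbb EX+\tfrac12C^2m^2d^3\iota^5 .$$

Since $\mathbb EX\le\mathbb EZ+\beta K+md\iota+\sqrt{md\iota\,\mathbb EW}$, we can move $\frac12\mathbb EZ$ to the left side. Hence $\mathbb EZ$ obeys the stated bound. Finally, (1) gives $\mathrm{Regret}\le\mathbb EZ+\beta K$. ∎

**Remark.** Posterior sampling satisfies (A) and (B), by Proposition 3 and the equality in law noted in Section 3. It never computes the weights, tests or bands.

The conditions also hold for the *optimistic agent*, which maximizes $J$ over the compact set of hypotheses consistent at $k$ and chooses arbitrarily if that set is empty. On the event of Proposition 3, its choice is consistent and $J_k\ge J^*$. The complementary event contributes at most $K\bar JT^{-2}\le1$ to (B). This agent does not use the prior, so taking point masses turns Theorem 1 into a worst-case bound.

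## 5 Specializing to Structured Decision Processes

We now apply Theorem 1 to three classes of MDPs. The lower bounds quoted below require the relevant size parameters to exceed absolute constants.

### 5.1 Linear Bellman Complete MDPs

In the episodic regime, Assumption 1 is linear Bellman completeness with optimal values in $[0,1]$. It holds in particular for *linear MDPs* with such values. In a linear MDP, $\mathcal L$ contains the mean reward and the function $(s,a)\mapsto\mathbb E[v(s')\mid s,a]$ for every bounded $v$.

**Theorem 2.** *In the episodic regime, posterior sampling under any prior, and the optimistic agent on any fixed MDP, satisfy*

$$\mathrm{Regret}\lesssim d\sqrt{H\iota^3\,\mathbb EW}+d^3H^2\iota^5\lesssim d\sqrt{HK\iota^3}+d^3H^2\iota^5 .$$

Zhou, Gu and Szepesvári [7] prove a lower bound of $\Omega(d\sqrt{H^3K})$ for $K\gtrsim d^2H$, with rewards in $[0,1]$ at each step. Their instances are linear MDPs with $O(d)$ features. Dividing rewards by $H$, we conclude that the minimax regret under linear Bellman completeness is $\tilde\Theta(d\sqrt{HK})$ for $K\gtrsim d^4H^3$.

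The leading term improves on [5] by a factor of $\sqrt H$. The lower bound in that paper allows reward noise of unit order at every step, which bounded returns exclude. For linear MDPs, our additive term $d^3H^2$ compares with $d^6H^5$ in [8].

The first inequality of Theorem 2 also adapts to easier problems. By Proposition 1, $K$ can be replaced by $K\,\mathbb EJ^*$ in the leading term. If rewards and transitions are deterministic, then $W=0$ and the regret is polylogarithmic in $K$.

### 5.2 Average-Reward Linear MDPs

Consider a time-homogeneous linear MDP with rewards in $[0,1]$, run for $N\ge2$ steps without resets. We use the optimality condition of [10], with a known bound on the span.

**Assumption 2.** For almost every model, there are a number $g$ and a function $v$ with $\sup v-\inf v\le\tau-1$ such that

$$g+v(s)=\max_a\mathbb E[r+v(s')\mid s,a]\quad\text{for all }s.$$

Regret now means $\mathbb E[Ng-\sum_{t\le N}r_t]$, where $g$ is the optimal gain of $M^*$. The agent selects a new hypothesis every $H=\lceil\sqrt{\tau N/d}\,\rceil$ steps. For posterior sampling, this amounts to drawing a new model at these times and acting greedily for its optimality equation.

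**Theorem 3.** *For linear MDPs under Assumption 2, posterior sampling under any prior, and the optimistic agent on any fixed MDP, have regret*

$$O\big(d\sqrt{\tau N}\log^2(dN)+d^3\tau\log^5(dN)\big).$$

Wu, Zhou and Gu [12] prove a lower bound of $\Omega(d\sqrt{DN})$ for $N\gtrsim d^2D$, on two-state MDPs of diameter $O(D)$. Their transition probabilities are affine in an action vector of dimension $d-1$, so these are linear MDPs with $O(d)$ features. Since the bias span is at most the diameter, the minimax regret is $\tilde\Theta(d\sqrt{\tau N})$ for $N\gtrsim d^4\tau$. The leading term improves on [10, 11] by a factor of $\sqrt{d\tau}$.

### 5.3 Average-Reward Tabular MDPs

A finite MDP is linear in the $d=SA$ coordinate features, for which $q=1$. Its optimality equation has a solution whenever it is weakly communicating.

**Theorem 4.** *For any prior on MDPs with $S$ states and $A$ actions that satisfies Assumption 2, posterior sampling with the schedule of Section 5.2 has regret*

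$$O\big(\sqrt{\tau SAN}\log^2(SAN)+(SA)^3\tau\log^5(SAN)\big).$$

The leading term matches the lower bound $\Omega(\sqrt{DSAN})$ of [21], which holds for diameter $D\gtrsim\log_AS$ and $N\ge DSA$. This rate was already attained by an optimistic algorithm [22]. For posterior sampling, it improves on [13], which uses a different resampling schedule, by a factor of $\sqrt{\tau S}$.

## 6 Conclusion

We determined the leading order of the minimax regret for linear Bellman complete MDPs and for average-reward linear MDPs, and showed that posterior sampling attains it under every prior. The results are statistical: we do not claim that exact posterior sampling or the optimistic agent can be implemented efficiently. We do not know whether the additive terms are necessary. It also remains open whether the average-reward bounds hold for a resampling schedule that does not use $\tau$.

## A Proof of Proposition 1

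At step $t$, abbreviate $V=V_h^*(s_t)$, $V'=V^*_{h+1}(s_t')$ and $Q=Q_h^*(s_t,a_t)$. Since $\mathbb E_t[r_t+V']=Q+g^*$,

$$\mathbb E_t(\ell_t^*)^2=\mathbb E_t(r_t+V')^2-(Q+g^*)^2\le\mathbb E_t\big[V'^2+3r_t\big]-V^2+2\gamma_t^* .$$

Here we used $r_t,V,V'\in[0,1]$ and $(Q+g^*)^2\ge(V-\gamma_t^*)^2$. The squared values telescope to at most $\beta$ in each episode. Hence

$$\mathbb EW\le\beta K+3\,\mathbb E\Big[\sum_kG_k+\sum_t\gamma_t^*\Big].$$

By (1), the last expectation is at most $K\,\mathbb EJ^*+\beta K$. ∎

## B Proof of Proposition 2

**(i)** We have $\Lambda_k\succeq B^{-2}\mathrm{Id}$ and $\|x_t\|_{\Lambda_k^{-1}}\le1$. These give $\rho_t\le B$ and $\|\Lambda_k^{-1}x_t\|\le B$. Since the matrices increase with $k$, earlier steps also satisfy $\|x_i\|_{\Lambda_k^{-1}}\le1$, and so $|c_{it}|\le1$.

Next, $\|x_t\|\le\|\Lambda_k\|^{1/2}$ and $\rho_t\|x_t\|\le1$. Thus

$$\|\Lambda_{k+1}\|\le\|\Lambda_k\|+H\|\Lambda_k\|^{1/2}\le\big(\|\Lambda_k\|^{1/2}+H/2\big)^2 .$$

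It follows that $\|\Lambda_k\|^{1/2}\le1+T/2\le T$ for all $k\le K+1$, which gives $\|x_t\|\le T$.

**(ii)** Let $R_k$ be the sum of the weights of stage $j$ in episode $k$, with $R_k=0$ if $L_k\notin I$. Then $R_k=\operatorname{tr}\big(\Lambda_k^{-1}(\Lambda_{k+1}-\Lambda_k)\big)$, so $\det\Lambda_{k+1}\ge(1+R_k)\det\Lambda_k$. By the bound on $\|\Lambda_{K+1}\|$,

$$\sum_k\min\{1,R_k\}\le2\sum_k\log(1+R_k)\le4d\log(BT).$$

The regular weights of episode $k$ sum to at most $\min\{1,R_k\}$, so both claims follow.

**(iii)** Let $A_k$ be the sum of $\rho_tx_tx_t^\top$ over the regular steps of stage $j$ in episode $k$, with $A_k=0$ if $L_k\notin I$. Then $\operatorname{tr}(\Lambda_k^{-1}A_k)\le1$, so $A_k\preceq\Lambda_k$. Therefore

$$\tfrac12\Lambda_k^{-1}A_k\Lambda_k^{-1}\preceq\Lambda_k^{-1}-(\Lambda_k+A_k)^{-1}\preceq\Lambda_k^{-1}-\Lambda_{k+1}^{-1}.$$

If $i$ lies in episode $k'$, summing over $k>k'$ gives

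$$\sum_t\rho_tc_{it}^2=\sum_{k>k'}x_i^\top\Lambda_k^{-1}A_k\Lambda_k^{-1}x_i\le2\|x_i\|^2_{\Lambda_{k'+1}^{-1}}\le2.$$

**(iv)** Since $\Lambda_k\Delta=B^{-2}\Delta+\sum_ix_i\,\phi_i^\top\Delta$, we have

$$\phi_t^\top\Delta=\rho_t\Big(B^{-2}x_t^\top\Lambda_k^{-1}\Delta+\sum_ic_{it}\,\phi_i^\top\Delta\Big).$$

By (i), the first term in parentheses has absolute value at most one. ∎

## C Proof of Proposition 3

We use the following uniform martingale bound.

**Lemma 1.** *Let $R\ge1$, and let $\mathcal P$ be a subset of the ball of radius $R$ in $\mathbb R^p$. For each $\alpha\in\mathcal P$, let $(U_t(\alpha))_{t\le T}$ be martingale differences with $|U_t(\alpha)|\le1/2$. Suppose that each $U_t$ is $R$-Lipschitz in $\alpha$. Then, with probability at least $1-\delta$, for all $n\le T$ and $\alpha\in\mathcal P$,*

$$\sum_{t\le n}\omega(U_t(\alpha))\le2+p\log(1+2R^2T)+\log(1/\delta).$$

**Proof.** For $|x|\le1/2$ we have $e^{\omega(x)}\le1+x$. Hence $\exp\sum_{t\le n}\omega(U_t(\alpha))$ is a nonnegative supermartingale. Apply Ville's inequality at each point of a $1/(RT)$-net of $\mathcal P$ with at most $(1+2R^2T)^p$ points. Since $\omega$ is 2-Lipschitz on $[-1/2,1/2]$, moving to the nearest net point changes the sum by at most 2. ∎

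Condition on $M^*$. Fix $(I,j)$ and a set of $p\ge1$ coordinates. Apply Lemma 1 to $U_t=\lambda z_t(u)\ell_t^*$ on the steps belonging to $(I,j)$, with $U_t=0$ on other steps. The parameter is $(u,\lambda)$, with $u$ supported on the chosen coordinates.

Membership in $(I,j)$ and the vector $x_t$ are determined before the outcome of step $t$. The $U_t$ are therefore martingale differences, and they are bounded by $1/2$. By Proposition 2(i), we may take $R=(dT)^{O(1)}$.

There are at most $(T+1)^2md^p$ choices of interval, stage and coordinates. Assign each a failure probability $(dT)^{-Cp}$, with $C$ a large absolute constant, and sum over $p$. The total is at most $T^{-2}$, and the resulting bound is at most $p\iota$ when $C_0$ is large enough. For $u=0$, both sides of (2) vanish. ∎

## D Proof of Proposition 4

For a step $t$ in position $h$ and a hypothesis $\theta$, define

$$\begin{aligned}
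D_t&=1-(V^\theta_h-V_h^*)(s_t),\\
D'_t&=1-(V^\theta_{h+1}-V^*_{h+1})(s'_t),\\
P_t&=1-(Q_h^\theta-Q_h^*)(s_t,a_t)-(g^\theta-g^*).
\end{aligned}$$

Then $D_t,D_t'\in[0,2]$ and $|P_t|\le3$. Let

$$y_t=\ell_t(\theta)-\ell_t^*=D_t'-P_t,\qquad\xi_t=y_t-e_t(\theta)=D_t'-\mathbb E_tD_t' .$$

For fixed $\theta$, the $\xi_t$ are martingale differences. They satisfy $|\xi_t|\le2$ and $\xi_t^2\le2y_t^2+4|e_t(\theta)|$.

**Step 1: the event.** Let $\mathcal T_k(I)=\bigcup_j\mathcal T_k(I,j)$. We claim that, with probability at least $1-T^{-2}$, for all $k$, $I$, $j$ and $\theta\in\Theta$, and all $(u,\lambda)$ as in (2),

$$\sum_{i\in\mathcal T_k(I,j)}\omega(\lambda z_i(u)\xi_i)\le d\iota,\tag{4}$$

$$\sum_{i\in\mathcal T_k(I)}\omega(-P_i\xi_i/72)\le md\iota.\tag{5}$$

Condition on $M^*$. Within one stage, $\xi_i$ depends on $\theta$ only through the $d$ coefficients of the next action-value function. Thus (4) involves $2d+1$ parameters, while (5) involves at most $md+1$. In both cases the arguments of $\omega$ are martingale differences bounded by $1/2$. The parameter norms and Lipschitz constants are $(dT)^{O(1)}$. Lemma 1 and a union bound over $(I,j)$ prove the claim.

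Work on this event. Fix $k$ such that $\theta_k$ and $\theta^*$ are consistent at $k$, and take $\theta=\theta_k$ and $I=I_k$. Write $e_i=e_i(\theta_k)$ and

$$Y_j=\sum_{i\in\mathcal T_k(I,j)}\big(y_i^2+|e_i|\big),\qquad Y=\sum_jY_j .$$

**Step 2: a bound in terms of $Y$.** Suppose a sequence $(v_i)$ satisfies $\sum_i\omega(\pm\lambda z_iv_i)\le F$ for all $\lambda\in[0,1/4]$. Optimizing over $\lambda$ gives

$$\Big|\sum_iz_iv_i\Big|\le2\sqrt{F\sum_iz_i^2v_i^2}+8F.$$

Since $z_i(-u)=-z_i(u)$, this applies to $\ell_i(\theta_k)$ and $\ell_i^*$ by (2), and to $\xi_i$ by (4). Now $e_i=\ell_i(\theta_k)-\ell_i^*-\xi_i$ and $\ell_i(\theta_k)^2\le2(\ell_i^*)^2+2y_i^2$. With sums over $\mathcal T_k(I,j)$, we obtain

$$\Big|\sum_iz_i(u)e_i\Big|\lesssim\sqrt{\|u\|_0\,\iota\sum_iz_i(u)^2(\ell_i^*)^2}+\sqrt{d\iota Y_j}+d\iota.\tag{6}$$

As $X\ge d\iota$, it remains to show that $Y\lesssim X$.

**Step 3: past Bellman errors.** Within stage $j$ we have $e_i=\phi_i^\top\Delta$ for some $\|\Delta\|\le B$. Take $u=BT\Delta$. Because $\rho_i\le B$, the number $u^\top x_i$ has the sign of $e_i$ and magnitude at least $T|e_i|$. Hence $z_i(u)e_i\ge|e_i|-1/T$. Summing (6) over stages and applying the Cauchy–Schwarz inequality gives

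$$\sum_{i\in\mathcal T_k(I)}|e_i|\lesssim\sqrt{md\iota W}+\sqrt{md\iota Y}+md\iota.\tag{7}$$

**Step 4: differences of residuals.** The gap of $\theta$ is nonnegative, so

$$P_i-D_i=\gamma_i(\theta)-\gamma_i^*-(g^\theta-g^*)\ge-\gamma_i^*-(g^\theta-g^*)_+ .$$

Using $P_i^2\ge D_i^2+2D_i(P_i-D_i)$ and $D_i\in[0,2]$, we get

$$y_i^2=D_i'^2-P_i^2-2P_iy_i\le D_i'^2-D_i^2+4\gamma_i^*+4(g^\theta-g^*)_+-2P_iy_i .$$

Sum this over one episode. In the episodic regime the gains vanish, and the squares telescope to

$$1-\big(1-(J_k-J^*)\big)^2\le2(J_k-J^*)_+.$$

In the continuing regime the squares telescope to at most 4, and $H(g^\theta-g^*)_+=(J_k-J^*)_+$.

Let $\nu$ be the number of earlier episodes with level in $I$. In either regime, with sums over $\mathcal T_k(I)$,

$$\sum_iy_i^2\le4\beta K+4\nu(J_k-J^*)_++4Z-2\sum_iP_iy_i.\tag{8}$$

The bands control the second term. In the lowest band, $J_k-J^*\le2/K$. In band $b\ge1$, every episode $k'$ satisfies $2^{b-1}\le K(J_{k'}-J^*)\le2^{b+1}$. Therefore

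$$\nu(J_k-J^*)_+\le2+4Z.$$

For the last term of (8), write $y_i=e_i+\xi_i$ and use (5):

$$\begin{aligned}
-\sum_iP_iy_i&\le3\sum_i|e_i|+\frac18\sum_i\xi_i^2+72md\iota\\
&\le\frac72\sum_i|e_i|+\frac14\sum_iy_i^2+72md\iota .
\end{aligned}$$

Substituting into (8) and absorbing $\frac12\sum_iy_i^2$ yields

$$Y\lesssim Z+\beta K+md\iota+\sum_i|e_i|.$$

By (7), $Y\lesssim X+\sqrt{md\iota Y}$. Since $X\ge md\iota$, this implies $Y\lesssim X$. ∎

## E Proofs of Theorems 2, 3 and 4

By the remark after Theorem 1, both agents satisfy (A) and (B). Theorem 2 follows from Theorem 1 and Proposition 1 with $q\le d$, $m=H$, $\bar J=1$ and $\beta=0$.

For Theorems 3 and 4, divide the rewards, $g$ and $v$ by $\tau$. The function

$$Q(s,a)=\mathbb E[r+v(s')\mid s,a]-g$$

then has span at most one, and $v(s)=\max_aQ(s,a)$. After adding a constant to $v$, we may assume that $0\le Q\le1$.

In a linear MDP, $\mathcal L$ contains the mean reward and the conditional expectation of every bounded function of the next state. In particular it contains the constants. Hence $Q$ and all Bellman errors lie in $\mathcal L$, and Assumption 1 holds in the continuing regime.

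If $N<4d\tau$, the regret is at most $N\le2\sqrt{d\tau N}$ and there is nothing to prove. Otherwise $2\le H\le N$. Let $K=\lfloor N/H\rfloor$, so that

$$K\le\sqrt{dN/\tau}\le N/\tau .$$

Proposition 1 gives $\mathbb EW\le7N/\tau$. The final incomplete episode costs at most $H$ in the original reward scale. Multiplying the bound of Theorem 1 by $\tau$, the regret is at most a constant times

$$\sqrt{qd\tau N\iota^3}+\tau d^3\iota^5+d\iota^2H+\tau K\lesssim\iota^2\sqrt{qd\tau N}+\tau d^3\iota^5 .$$

Taking $q\le d$ proves Theorem 3. Taking $q=1$ and $d=SA$ proves Theorem 4. ∎
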